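# Which Risk Measures Can Be Estimated Online? A Converse to Stochastic Root Finding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Utility-based shortfall risk (UBSR) is the root of a moment equation, so it can be estimated from a stream with a few machine words. We prove that root finding is essentially the only way to do this without losing accuracy. Suppose a smooth functional can be estimated with a bounded number of words and passes, with mean-squared error $\sigma^2/n+O(n^{-1-\gamma})$, where $\sigma^2$ is the efficiency bound. Then its Hessian has bounded rank. Near a generic distribution it therefore solves a finite system of moment equations, and a one-pass Robbins–Monro recursion satisfies a bound of the same form. Among spectral risk measures with bounded spectrum, exactly the finite mixtures of CVaRs qualify. For every smooth nonlinear spectral risk measure, we show that a memory of $S$ bits adds $\tilde\Theta(S^{-4})$ to $\sigma^2$. For the hardest coherent risk measures with bounded spectra, even the rate $1/n$ requires $\tilde\Theta(n^{1/4})$ bits. The lower bounds also hold for strongly convex risk optimization.

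## 1 Introduction

A risk measure summarizes a loss distribution by one number. Common choices include conditional value-at-risk (CVaR), spectral risk measures [1], general coherent risk measures [3], and utility-based shortfall risk (UBSR) [11]. In applications, this number has to be estimated from samples.

Sample average approximation (SAA) stores the samples and evaluates the risk of their empirical law. A recursive scheme keeps a few numbers and updates them as samples arrive. Hegde, Menon, Prashanth and Jagannathan [20] analyze such a scheme for UBSR. They write UBSR as the root of a moment equation, apply stochastic approximation, and prove an $O(1/n)$ bound on the mean-squared error. Their experiments show that the recursion is faster than SAA but less accurate.

For smooth root-finding problems, the loss of accuracy can be removed. Averaged recursions satisfy bounds of the form

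$$\mathbb E(T_n-\rho)^2\le \frac{\sigma^2}{n}+O(n^{-1-\gamma}),\qquad\gamma>0,\tag{1}$$

where $\sigma^2$ is the asymptotic variance of SAA [13, 25]. We ask which risk measures admit *any* small-memory algorithm satisfying (1), and how much the others lose.

Our main result answers the first question for smooth functionals. If the Hessian of $\rho$, as a function of the distribution, has rank $r$, then (1) requires $\Omega(\gamma r)$ words of memory. This holds for arbitrary update rules and any fixed number of passes. Conversely, a functional of constant rank $r$ solves $r+1$ moment equations, and the associated Robbins–Monro recursion [28] satisfies (1).

We then determine, up to logarithms, the cost of limited memory for smooth spectral risk measures and for the hardest coherent ones. The first class loses in the constant, and the second loses in the rate.

*Related work.* Recursive estimation of UBSR originates with Dunkel and Weber [8], and SAA for UBSR is analyzed in [16, 21]. Recursions for CVaR appear in [4, 7]. Averaging is studied asymptotically in [26] and non-asymptotically in [13, 25]. All these works start from a given finite system of equations. The elicitation literature [10, 12] asks when such systems, or scoring functions, exist, but it does not constrain general algorithms. Inference with limited memory is surveyed in [5]. Section 5.2 discusses the closest results and the origins of our techniques.

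Sections 2 and 3 describe the risk measures and the memory model. Section 4 states the estimation results, and Section 5 treats optimization. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2 Risk measures and influence functions

Let $\xi$ be a loss, that is, the negative of a financial position, and let $P$ be its law. A law-invariant risk measure is a functional $\rho(P)$. Its *influence function* $\varphi_P$ is defined, up to a constant, by

$$\tfrac{d}{ds}\rho\big((1+sf)P\big)\big|_{s=0}=\mathbb E_P[f\varphi_P]$$

for bounded $f$ with $\mathbb E_Pf=0$. The nonparametric efficiency bound is $\sigma^2(P)=\operatorname{Var}_P\varphi_P(\xi)$. In both examples below, $\xi\in[0,1]$.

**Example 1 (UBSR).** Let $\ell$ be convex and $C^2$ with $\ell'>0$, and let $\lambda$ be in its range. Then $\rho(P)$ is the root $t$ of $\mathbb E_P\ell(\xi-t)=\lambda$, and

$$\varphi_P(x)=\ell(x-t)\big/\mathbb E_P\ell'(\xi-t).$$

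**Example 2 (spectral risk).** A *distortion* is a concave, nondecreasing, Lipschitz function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Its derivative is the *spectrum*. Writing $\bar F_P(y)=P(\xi>y)$, we have

$$\rho_g(P)=\int_0^1g(\bar F_P(y))\,dy,\qquad \varphi_P(x)=\int_0^xg'(\bar F_P(y))\,dy.\tag{2}$$

The second formula holds if $g$ is $C^1$ or $P$ has a positive density. CVaR corresponds to $g(s)=\min(s/\alpha,1)$ with $\alpha\in(0,1]$. Smooth examples are the Gini distortion $2s-s^2$ and the exponential distortion $(1-e^{-\beta s})/(1-e^{-\beta})$. Any supremum of spectral risk measures is coherent and law invariant [23].

## 3 Problem formulation

Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $P$. A *$(q,S)$-estimator* has $2^S$ states and a fixed initial state. It reads the samples in order, $q$ times. At each step it draws a new state from a Markov kernel, given the current state and the current sample. Its output $T$ is a function of the final state.

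The kernels are arbitrary. They may depend on $n$, the pass and the time index, and they see the sample with infinite precision. Online estimation is the case $q=1$. A *word* is $\log_2n$ bits.

The *excess* of $T$ at $P$ is

$$n\,\mathbb E_P(T-\rho(P))^2-\sigma^2(P).$$

A sequence of estimators is *$\gamma$-efficient* on a set of laws if its excess is at most $O(n^{-\gamma})$, uniformly on that set. This is the guarantee (1).

*Characterization problem:* Which functionals have $\gamma$-efficient estimators with $qS=O(\log n)$?

*Tradeoff problem:* For the other functionals, what is the smallest error attainable with $S$ bits?

Throughout, $c$ and $C$ denote positive constants that may change between lines. They never depend on $n$, $q$, $S$ or the estimator.

## 4 Risk estimation with limited memory

Let $\mathcal X$ be a compact metric space with a probability measure $\nu$ of full support. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$. Let $U$ be a set of positive continuous probability densities that is relatively open in the supremum norm. Its tangent space is $\mathcal T=\{h\in C(\mathcal X):\int h\,d\nu=0\}$. We identify densities with their laws.

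### Main results

**Assumption 1.** The functional $\rho:U\to\mathbb R$ is Fréchet differentiable, with $D\rho(p)h=\langle\varphi_p,h\rangle$ and $\varphi_p\in\mathcal T$. The map $p\mapsto\varphi_p$ is locally Lipschitz in the supremum norm and continuously differentiable into $L^2(\nu)$.

Call $H_p=D\varphi_p:\mathcal T\to L^2(\nu)$ the *Hessian*, and let $r(p)\in\{0,1,\dots,\infty\}$ be its rank. The form $\langle H_ph,h'\rangle=D^2\rho(p)(h,h')$ is symmetric. Its null space is $\ker H_p$, because $\mathcal T$ is dense among the centered functions of $L^2(\nu)$.

The first result shows that each unit of rank costs a fixed fraction of a word.

**Theorem 1.** *Suppose Assumption 1 holds, and let $1\le d\le r(p_0)$ be an integer. Fix a neighborhood $V$ of $p_0$, $\gamma\in(0,1/3]$ and $A>0$. Every $(q,S)$-estimator whose excess is at most $An^{-\gamma}$ on $V$ satisfies*

$$qS\ \ge\ \frac{\gamma d}{48}\log_2n-C.$$

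*Proof.* See Section 6.2. ∎

The second result builds a root-finding problem from the rank condition alone.

**Theorem 2.** *Suppose Assumption 1 holds and $r(p)=r<\infty$ for all $p$ near $p_0$. There are a neighborhood $V$ of $p_0$, a closed ball $\mathbb B\subset\mathbb R^r$ centered at $0$, and bounded functions $\psi:\mathbb B\times\mathcal X\to\mathbb R^r$ and $L:\mathbb B\times\mathcal X\to\mathbb R$ with the following properties.*

*(i) For $p\in V$, the system $\mathbb E_p\psi(w,\xi)=0$, $\mathbb E_pL(w,\xi)=t$ has a unique root, and at this root $t=\rho(p)$.*

*(ii) Let $\Pi$ be the projection onto $\mathbb B$. Starting from $(0,0)$, set*

$$w_k=\Pi\Big(w_{k-1}+\tfrac1k\psi(w_{k-1},\xi_k)\Big),\qquad t_k=t_{k-1}+\tfrac1k\big(L(w_{k-1},\xi_k)-t_{k-1}\big).\tag{3}$$

*For $n\ge2$, the excess of $t_n$ is at most $Cn^{-1/2}\log n$ on $V$. This remains true if each coordinate is rounded toward zero to a multiple of $n^{-2}$ after every step. The rounded recursion uses $2(r+1)\log_2n+C$ bits.*

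*Proof.* See Section 6.3. ∎

Together, the two theorems give the converse announced in the title.

**Corollary 1.** *Under Assumption 1, the following are equivalent.*

*(a) There are $W<\infty$ and $\gamma>0$ such that each point of a dense subset of $U$ has a neighborhood on which some estimators with $qS\le W\log_2n$ are $\gamma$-efficient.*

*(b) The rank $r(p)$ is bounded on $U$.*

*(c) There is $k<\infty$ such that each point of a dense open subset of $U$ has a neighborhood on which conclusions (i) and (ii) of Theorem 2 hold with at most $k$ equations.*

*Given (a), one can take $k\le1+48W/\min(\gamma,1/3)$.*

**Corollary 2.** *On the positive continuous densities on $[0,1]$, every $\rho_g$ satisfies Assumption 1. Its rank is constant and equals the number of points of $(0,1)$ in the support of the measure $-g''$. Hence $\rho_g$ has $\gamma$-efficient estimators with $qS=O(\log n)$, for some $\gamma>0$ and on some nonempty open set, if and only if it is a finite mixture of CVaRs.*

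*Proof of both corollaries.* See Section 6.4. ∎

**Remark 1.** The influence function of UBSR depends on $P$ through two numbers, so its rank is at most two. One number is the root. The other is the slope $\mathbb E_P\ell'(\xi-t)$, a lower bound on which sets the step size in [20].

**Remark 2.** Theorem 1 is not restricted to risk measures. For $\rho(P)=\iint K\,dP\,dP$ with $K$ continuous and symmetric, $r(p)$ is the rank of the centered kernel. Thus a bounded number of words cannot give (1) for any such kernel of infinite rank.

We turn to the tradeoff problem. Let $\Delta_g(n,S)$ be the infimum, over $(1,S)$-estimators of $\rho_g$, of the supremum of the excess over **all** laws on $[0,1]$.

**Theorem 3.** *Let $g\in C^3[0,1]$ be a distortion other than the identity. For all large $n$ and $C\log^3n\le S\le n^{1/13}$,*

$$\frac{c}{S^4}\ \le\ \Delta_g(n,S)\ \le\ \frac{C\log^8n}{S^4}.$$

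*More generally, every $(q,S)$-estimator with $1\le qS\le n^{1/13}$ has excess at least $c(qS)^{-4}$ at some law. The constants depend only on $g$.*

*Proof.* See Sections 7.1 and 7.2. ∎

**Remark 3.** A single pass with $O(\log^3n)$ bits therefore makes the excess tend to zero. However, for $\gamma<4/13$, an excess of $n^{-\gamma}$ costs $n^{\gamma/4}$ bits up to logarithms. The exponent is the same for every smooth nonlinear distortion.

For general coherent risk measures, limited memory can also destroy the rate.

**Theorem 4.** *Consider $\rho=\sup_{g\in\mathcal G}\rho_g$, where $\mathcal G$ is a family of distortions with $g'\le\Lambda$, and let $n\ge4$.*

*(i) For every such $\rho$ and every $S\ge C\log n$, some $(1,S)$-estimator has mean-squared error at most $C\Lambda^2(1/n+S^{-4}\log^6n)$ for all laws on $[0,1]$.*

*(ii) There is one such $\rho$, with $\Lambda=2$, for which every $(1,S)$-estimator with $S\ge\log_2n$ has mean-squared error at least $cS^{-4}(\log S)^{-8}$ at some law on $[0,1]$.*

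*Proof.* See Section 7.3. ∎

SAA has mean-squared error at most $\Lambda^2/(4n)$ for all these risk measures. Table 1 collects the three regimes.

| Risk measure | Bits | Mean-squared error |
|---|---|---|
| Constant finite rank (locally) | $O(\log n)$ | $\sigma^2/n+\tilde O(n^{-3/2})$ |
| Smooth nonlinear spectral | $S$ | $\big(\sigma^2+\tilde\Theta(S^{-4})\big)/n$ |
| Hardest coherent, bounded spectra | $S$ | $O(1/n)+\tilde\Theta(S^{-4})$ |

*Table 1: Worst-case error in one pass. Tildes hide powers of $\log n$ and $\log S$.*

## 5 Risk optimization

### 5.1 Consequences of the estimation bounds

Consider minimizing the UBSR of a smooth loss $\xi(\theta)$ over $\theta\in\mathbb R^m$, with $\ell$ smooth. A nondegenerate interior minimizer and its value solve

$$\mathbb E\,\ell(\xi(\theta)-t)=\lambda,\qquad\mathbb E\big[\ell'(\xi(\theta)-t)\nabla\xi(\theta)\big]=0.$$

The influence function of a coordinate of this root is determined by the root and one row of the inverse Jacobian. Its rank is therefore at most $2(m+1)$, and Corollary 1 applies.

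For coherent risk measures, the lower bounds already apply to a scalar problem.

**Corollary 3.** *Let $\rho$ be coherent and law invariant, let $\xi\in[0,1]$, and put $\xi(\theta)=\theta\xi+(1-\theta)^2/2$ for $\theta\in[0,1]$. The lower bounds of Theorems 1, 3 and 4 hold for algorithms that minimize $\rho(\xi(\theta))$, with mean-squared error replaced by twice the expected optimality gap.*

*Proof.* By homogeneity and cash invariance, the objective equals $\theta\rho(P)+(1-\theta)^2/2$. Its minimizer is $1-\rho(P)$, and the gap at $\hat\theta$ is $(1-\hat\theta-\rho(P))^2/2$. Apply the theorems to $T=1-\hat\theta$. ∎

### 5.2 Comparison to earlier work on memory and elicitation

Chien, Ligett and McGregor [6] initiated the study of sample and space complexity for robust statistics of i.i.d. streams. Quan and Lin [27] determine the memory needed for optimal rates in one-pass nonparametric regression. Wu, Wang and Deng [29] bound the Fisher information that a finite state retains about a Gaussian mean vector. In the last two works the target is a function or a vector. Our target is one number, and the memory cost comes from the variation of its influence function.

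Fissler and Ziegel [10] show that a mixture of finitely many CVaRs is elicitable jointly with its quantiles. Corollary 2 singles out the same family, with an impossibility statement that covers all algorithms.

Several ingredients of our proofs are classical or borrowed.

- Lemma 1 is a quantitative form of Hájek's principle that efficient estimators are asymptotically linear [18]. We derive it from the identity behind the van Trees inequality [15].
- Lemma 2 uses the rectangle property of communication protocols [22].
- The geometry in Theorem 2 is that of developable hypersurfaces [19]. The update of $t_k$ generalizes the CVaR recursion of [4].
- Revealing part of a block in Section 7.1 was suggested by a common-randomness reduction in [17].
- The algorithms of Section 7 use antithetic multilevel differences [14] and cell sums of the kind used to sketch hinge losses [2].
- Theorem 4(ii) is a counting argument in the style of Shannon.

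## 6 Proofs for smooth functionals

### 6.1 Two lemmas

**Lemma 1.** *Let $f=\varphi_P-\mathbb E_P\varphi_P$, $P_s=(1+sf)P$ and $s_0=n^{-1/3}$. Suppose $\|\varphi_P\|_\infty\le K$ and $n\ge(4K)^3$. Suppose also that, for $|s|\le s_0$,*

$$\|\varphi_{P_s}-\varphi_P\|_\infty\le K|s|,\qquad\tfrac d{ds}\rho(P_s)=\mathbb E_P[f\varphi_{P_s}],$$

*and the estimator $T$ has excess at most $\delta$ at $P_s$. Then, for some $|s|\le s_0$,*

$$n\operatorname{Var}_{P_s}\Big(T-\frac1n\sum_i\varphi_P(\xi_i)\Big)\le2\delta+C_Kn^{-1/3}.$$

*Proof.* Write $\sigma^2=\mathbb E_Pf^2$. Each of $\sigma^2(P_s)$, $\frac d{ds}\rho(P_s)$ and $\mathbb E_P[f^2/(1+sf)]$ equals $\sigma^2+O(s_0)$.

Give $s$ the prior density $\varpi(s)=s_0^{-1}\cos^2(\pi s/2s_0)$ on $[-s_0,s_0]$. Its Fisher information is $\pi^2/s_0^2$. The joint score is

$$Z=\frac{\varpi'(s)}{\varpi(s)}+\sum_i\frac{f(\xi_i)}{1+sf(\xi_i)}.$$

Integration by parts in $s$ gives $\mathbb E[(T-\rho(P_s))Z]=\mathbb E\frac d{ds}\rho(P_s)\ge\sigma^2-Cs_0$. Given $s$, the terms of the sum are independent and centered, so $\mathbb EZ^2\le\pi^2/s_0^2+n(\sigma^2+Cs_0)$. Expanding the square and using $1/(ns_0^2)=s_0$, we obtain

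$$n\,\mathbb E\big(T-\rho(P_s)-Z/n\big)^2\le\delta+Cs_0.$$

Hence $n\operatorname{Var}_{P_s}(T-Z/n)\le\delta+Cs_0$ for some $s$. The claim follows because $|f/(1+sf)-f|\le Cs_0$. ∎

Under Assumption 1, the hypotheses on $\rho$ hold with $K$ locally uniform. For $\rho_g$ with $g\in C^2$, they hold with $K$ uniform over all laws, by (2).

Now cut the stream into $J=\lfloor n/B\rfloor$ blocks of length $B\le n$, followed by a remainder. The *transcript* $\tau_b$ of block $b$ lists the $q$ states in which the estimator enters the block and the $q$ states in which it leaves. It takes at most $M=4^{qS}$ values.

**Lemma 2.** *The joint law of $\tau_b$ and the samples $x$ in block $b$ has the form*

$$c_{b,P}(\tau)\,\omega_b(\tau,x)\,P^{B}(dx),\tag{4}$$

*where both factors lie in $[0,1]$ and $\omega_b$ does not depend on $P$. Moreover, if $n\operatorname{Var}_P(T-\frac1n\sum_if(\xi_i))\le\delta'$, then*

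$$\frac1J\sum_{b=1}^J\mathbb E_P\operatorname{Var}_P\Big(\sum_{i\in\text{block }b}f(\xi_i)\ \Big|\ \tau_b\Big)\le2B\delta'.\tag{5}$$

*Proof.* For each pass, take the probability of moving from the entry state to the exit state listed in $\tau$, on input $x$. Let $\omega_b(\tau,x)$ be the product of these $q$ probabilities. Let $c_{b,P}(\tau)$ be the probability of producing the listed entry states when block $b$ is skipped and its exit states are set as listed. This gives (4).

Treat the remainder as one more block. Given the data, a consistent list of transcripts has probability $\prod_b\omega_b(\tau_b,x^{(b)})$. So, given all transcripts, the blocks are independent, and block $b$ has a law proportional to $\omega_b(\tau_b,x)P^B(dx)$. The transcripts also determine $T$. By the law of total variance, the sum in (5) is at most $\operatorname{Var}_P(\sum_if(\xi_i)-nT)\le n\delta'$. Finally, $J\ge n/(2B)$. ∎

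### 6.2 Proof of Theorem 1

We may assume that $n$ is large. Put $\varepsilon=n^{-\gamma/12}$, $B=\lceil\varepsilon^{-4}\rceil$ and $k=\lceil d/2\rceil$. Let $P_0$ be the law with density $p_0$.

*Step 1: a grid of influence functions.* Choose $h_1,\dots,h_d\in\mathcal T$ such that the functions $e_i=H_{p_0}h_i$ are orthonormal. Apply the inverse function theorem on $p_0+\operatorname{span}(h_i)$. For each small $v\in\mathbb R^d$, it gives a density $p_v$ with

$$\langle\varphi_{p_v}-\varphi_{p_0},e_i\rangle=v_i\quad(i\le d),\qquad\|p_v-p_0\|_\infty\le C|v|.$$

Let $v$ range over $\varepsilon^5\mathbb Z^d\cap[-\varepsilon^4,\varepsilon^4]^d$, which has at least $\varepsilon^{-d}$ points.

By Lemmas 1 and 2, each $v$ has a law $P'_v$ under which (5) holds with $f=\varphi_{p_v}$ and $\delta'=C\varepsilon^{12}$. Since $n^{-1/3}\le\varepsilon^4$, we have $|dP_v'/dP_0-1|\le C\varepsilon^4$. Therefore

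$$C^{-1}\le d(P_v')^B/dP_0^B\le C.\tag{6}$$

*Step 2: many grid points share a transcript.* Call $(b,\tau)$ *good for $v$* if, under $P'_v$, the event $\tau_b=\tau$ has probability at least $1/(4M)$ and the conditional variance in (5) is at most $8B\delta'$ on this event.

For uniformly random $b$ and $\tau=\tau_b$, each requirement fails with probability at most $1/4$. So each $v$ has at least $J/2$ good pairs, out of at most $JM$ pairs. Hence one pair $(b,\tau)$ is good for a set $\mathcal V$ of at least $\varepsilon^{-d}/(2M)$ grid points.

Let $Q$ be the probability measure proportional to $\omega_b(\tau,x)P_0^B(dx)$. By (4) and (6),

$$Q\le CM\,P_0^B,\qquad\operatorname{Var}_Q\Big(\sum_{i=1}^B\varphi_{p_v}(x_i)\Big)\le C\varepsilon^8\quad(v\in\mathcal V).\tag{7}$$

*Step 3: the case where $\mathcal V$ is nearly flat.* Select points of $\mathcal V$ greedily, each at distance at least $\varepsilon^5$ from the affine span of the earlier ones.

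Suppose the selection stops before reaching $k+1$ points. Then $\mathcal V$ lies within $\varepsilon^5$ of an affine space of dimension at most $k-1$. A volume comparison gives $|\mathcal V|\le C\varepsilon^{-(k-1)}$, and so $M\ge c\varepsilon^{-(d-k+1)}$.

*Step 4: the remaining case.* Suppose the selection yields $v^0,\dots,v^k$. Put $F=(\varphi_{p_{v^j}}-\varphi_{p_{v^0}})_{j=1}^k$ and $\Sigma=\operatorname{Cov}_{P_0}F$.

The entries of $F$ are $\nu$-centered. So $\Sigma$ dominates $\min p_0$ times their Gram matrix in $L^2(\nu)$. By projection onto $\operatorname{span}(e_i)$, that matrix dominates the Gram matrix of the vectors $v^j-v^0$. Hence $\det\Sigma\ge c\varepsilon^{10k}$.

Let $Y=\sum_{i\le B}F(x_i)$ and $R=C_1\varepsilon^4$. For $C_1$ large, the Lipschitz assumption gives $|F|\le R/2$ everywhere. Also, (7) and Chebyshev's inequality give $Q(|Y-\mathbb E_QY|\le R)\ge1/2$. Thus

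$$\sup_yP_0^B(|Y-y|\le R)\ge c/M.\tag{8}$$

Esseen's inequality [9] states that every random vector $Y$ in $\mathbb R^k$ satisfies

$$\sup_y\mathbb P(|Y-y|\le R)\le C_kR^k\int_{|t|\le1/R}\big|\mathbb Ee^{it\cdot Y}\big|\,dt.$$

Let $x,x'$ be independent with law $P_0$. Since $\cos a\le1-a^2/3$ for $|a|\le1$, we have for $|t|\le1/R$

$$\big|\mathbb Ee^{it\cdot F(x)}\big|^2=\mathbb E\cos\big(t\cdot(F(x)-F(x'))\big)\le1-\tfrac23t^\top\Sigma t.$$

So $|\mathbb Ee^{it\cdot Y}|\le\exp(-Bt^\top\Sigma t/3)$ under $P_0^B$. The left side of (8) is therefore at most

$$CR^k(B^k\det\Sigma)^{-1/2}\le C\varepsilon^{4k+2k-5k}=C\varepsilon^k,$$

which gives $M\ge c\varepsilon^{-k}$.

In both cases, $4^{qS}\ge c\varepsilon^{-d/2}=cn^{\gamma d/24}$. Taking logarithms proves the theorem. ∎

### 6.3 Proof of Theorem 2

If $r=0$, then $\rho$ is locally an expectation and a sample mean suffices. Assume $r\ge1$.

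*Step 1: coordinates.* Let $h_1,\dots,h_r$ span a complement of $N=\ker H_{p_0}$. The symmetric matrix $A_{ij}=\langle H_{p_0}h_i,h_j\rangle$ is invertible. Define

$$u(p)=A^{-1}\big(\langle\varphi_p-\varphi_{p_0},h_j\rangle\big)_{j\le r},$$

and let $z(p)$ be the projection of $p-p_0$ onto $N$ along $\operatorname{span}(h_i)$.

The derivative of $(u,z)$ at $p_0$ maps $\sum_ia_ih_i+z$ to $(a,z)$. Hence $(u,z)$ has a $C^1$ local inverse $\Psi(w,z)$, with $\partial_{w_i}\Psi(0,0)=h_i$. We restrict $\Psi$ to a small product of balls $\mathbb B\times\mathcal N$, and let $V$ be the image of its interior.

*Step 2: the tangent functional depends only on $w$.* We have $\ker H_p\subset\ker Du(p)$. Both spaces have codimension $r$, so they are equal. Since $\partial_z\Psi$ takes values in this kernel, $\varphi_{\Psi(w,z)}$ does not depend on $z$. The same holds for $\rho(p)-\langle\varphi_p,p\rangle$, whose derivative in direction $h$ is $-\langle H_ph,p\rangle$. We may thus define

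$$L(w,x)=\rho(p')+\varphi_{p'}(x)-\langle\varphi_{p'},p'\rangle,\qquad p'=\Psi(w,z),$$

using any $z$. Differentiating gives $\partial_{w_i}L=f_i-\langle f_i,p'\rangle$, where $f_i=H_{p'}\partial_{w_i}\Psi$. Consequently,

$$\langle\nabla_wL(w,\cdot),\Psi(w,z)\rangle=0\ \text{ for all }z,\qquad\langle\partial_{w_i}L(0,\cdot),h_j\rangle=A_{ij}.\tag{9}$$

Set $\psi=A^{-1}\nabla_wL$. The map $w\mapsto L(w,\cdot)$ is $C^1$ into $L^2(\nu)$ and Lipschitz in the supremum norm. So $\psi$ has a bounded, jointly measurable version.

*Step 3: drift and bias.* Let $p=\Psi(u,z)$ be the true density, and put $p'=\Psi(w,z)$. By (9),

$$\mathbb E_p\psi(w,\xi)=A^{-1}\langle\nabla_wL(w,\cdot),p-p'\rangle.$$

Now $p-p'=\sum_i(u_i-w_i)h_i+o(|u-w|)$, uniformly as the balls shrink. For small balls, the second identity in (9) and continuity give

$$\big|\mathbb E_p\psi(w,\xi)+(w-u)\big|\le\tfrac14|w-u|.\tag{10}$$

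Since $\varphi$ is locally Lipschitz, we also have

$$\big|\mathbb E_pL(w,\xi)-\rho(p)\big|=\big|\rho(p')+\langle\varphi_{p'},p-p'\rangle-\rho(p)\big|\le C|w-u|^2.\tag{11}$$

These two bounds prove (i).

*Step 4: the recursion.* Put $e_k=w_k-u$. Projection is non-expansive, and rounding moves $w_k$ by at most $C/k^2$. Hence

$$|e_k|^2\le|e_{k-1}|^2+\tfrac2k\,e_{k-1}\cdot\psi(w_{k-1},\xi_k)+C/k^2.$$

Take expectations of this inequality and of its square, and use (10):

$$\mathbb E|e_k|^2\le\big(1-\tfrac3{2k}\big)\mathbb E|e_{k-1}|^2+\tfrac C{k^2},$$

$$\mathbb E|e_k|^4\le\big(1-\tfrac3k\big)\mathbb E|e_{k-1}|^4+\tfrac C{k^2}\mathbb E|e_{k-1}|^2+\tfrac C{k^3}.$$

Induction gives $\mathbb E|e_k|^2\le C/(k+1)$ and $\mathbb E|e_k|^4\le C/(k+1)^2$. Including the rounding errors,

$$t_n=\frac1n\sum_kL(u,\xi_k)+\frac1n\sum_k\big[L(w_{k-1},\xi_k)-L(u,\xi_k)\big]+O(1/n).$$

The first average has mean $\rho(p)$ and variance $\sigma^2(p)/n$. The martingale part of the second has $L^2$ norm at most $C\sqrt{\log n}/n$. By (11), its predictable part has $L^2$ norm at most $C\log n/n$. Thus $\sqrt n\,\|t_n-\rho(p)\|_2\le\sigma(p)+Cn^{-1/2}\log n$, which gives the excess bound. All iterates are bounded, which gives the bit count. ∎

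### 6.4 Proofs of Corollaries 1 and 2

Since $H_p$ is continuous, each set $\{r\ge d\}$ is open. Under (a), Theorem 1 gives $r\le48W/\min(\gamma,1/3)$ on a dense set, and hence everywhere. Under (b), the rank attains its maximum on each nonempty open subset of $U$, and is constant near a maximizer. Theorem 2 then gives (c). Finally, (c) implies (a) by the bit count. This proves Corollary 1.

For Corollary 2, let $\mu=-g''$, a finite measure on $(0,1)$, and put $y_s=\bar F_p^{-1}(s)$. Up to a constant, (2) reads

$$\varphi_p(x)=g'(1-)\,x+\int(x-y_s)_+\,\mu(ds).$$

The density $p$ is positive and uniformly continuous. So $y_s$ is $C^1$ in $p$, uniformly in $s$, with derivative $h\mapsto p(y_s)^{-1}\int_{y_s}^1h$. The map $y\mapsto(\cdot-y)_+$ is Lipschitz in the supremum norm and $C^1$ into $L^2$. This verifies Assumption 1 and gives

$$D^2\rho_g(p)(h,h)=-\int\frac1{p(y_s)}\Big(\int_{y_s}^1h\Big)^2\mu(ds).$$

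The functionals $h\mapsto\int_y^1h$, for $y\in(0,1)$, are linearly independent on $\mathcal T$. So the rank is the size of the support of $\mu$. It is finite exactly when $g$ is piecewise linear with finitely many pieces, that is, when $\rho_g$ is a finite mixture of CVaRs. Theorems 1 and 2 complete the proof. ∎

## 7 Proofs for spectral and coherent risk

### 7.1 Proof of Theorem 3: lower bound

Put $d=qS$. Let $K\ge4$ be an integer constant, chosen below, and set $a=1/K$ and $B=Kd$. Take $n$ large, depending on $K$ and $g$.

*Step 1: a cube of influence functions.* Choose $\kappa>0$ and an interval $[s_*,s_*+2\kappa]\subset[\kappa,1-\kappa]$ on which $g''\le-c_0<0$. Let $P_0$ be the law on $\{0,1/d,\dots,1\}$ with

$$P_0(\xi\ge j/d)=s_*+\kappa/2+\kappa(d-j)/d,\qquad j=1,\dots,d.$$

Every atom has mass at least $\kappa/d$, and the atom at $0$ has mass at least $\kappa$. For any law $P$ on this grid, (2) gives, at the grid points,

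$$\varphi_P(x)=\sum_{j=1}^dv_j\mathbf 1\{x\ge j/d\},\qquad v_j=\frac1d\,g'\big(P(\xi\ge j/d)\big).$$

Vary each tail probability by at most $a\kappa/(4d)$. Each mass then changes by a relative amount of at most $a/2$, and $v$ covers a cube of side $\eta=c_0a\kappa/(2d^2)$. Let $v$ be uniform on this cube.

For each $v$, Lemma 1 gives a nearby law $P'_v$ under which (5) holds for the influence function indexed by $v$. Here $\delta'=2\delta+Cn^{-1/3}$, where $\delta$ is the supremum of the excess. Taking the smallest $s$ that minimizes the variance in Lemma 1 makes $P'_v$ measurable in $v$.

For large $n$ we have $|dP'_v/dP_0-1|\le a$. Hence

$$P'_v=(1-a)P_0+aQ_v$$

for a law $Q_v\le2P_0$. Average (5) over $v$, and fix a block whose averaged term is at most $2B\delta'$. Call its transcript $\tau$.

*Step 2: reveal the informative samples.* Generate each sample of the block from this mixture. Let $Z$ record the positions and values of the samples drawn from $Q_v$. Given $Z$, the other $N$ samples are i.i.d. with law $P_0$ and independent of $v$. Let $G_j$ count how many of them are at least $j/d$. The block sum in (5) equals $v\cdot G$ plus a function of $(v,Z)$.

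By the product form (4), $v$ and $G$ are independent given $(Z,\tau)$. Let $\Sigma_v$ and $\Sigma_G$ be their conditional covariance matrices. Further conditioning can only decrease an expected variance, so

$$2B\delta'\ge\mathbb E\operatorname{Var}(v\cdot G\mid v,Z,\tau)\ge\mathbb E\operatorname{tr}(\Sigma_v\Sigma_G).\tag{12}$$

*Step 3: both vectors retain entropy.* We use natural logarithms, and the constants in this step do not depend on $K$. We have $H(\tau)\le2d\ln2$. Since $Q_v\le2P_0$, we also have $I(v;Z)\le aB\ln2=d\ln2$. So the differential entropy of $v$ satisfies

$$h(v\mid Z,\tau)\ge d\ln\eta-Cd.\tag{13}$$

Given $Z$, the vector $G$ is in bijection with a multinomial vector. That vector is distributed as independent Poisson variables with means $NP_0(\{j/d\})$, conditioned on their sum being $N$. A Poisson law of mean $m$ has atoms of mass at most $m^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt N)$. So every atom of $G$ has conditional mass at most

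$$e\kappa^{-1/2}(N\kappa/d)^{-d/2}.$$

By Markov's inequality, $N\ge B/2$ with probability at least $1-2/K$. Since $(\ln K)/K$ is bounded, we obtain

$$H(G\mid Z,\tau)\ge H(G\mid Z)-H(\tau)\ge\tfrac d2\ln K-Cd.\tag{14}$$

*Step 4: from entropy to variance.* Add to $G$ an independent uniform vector on $[0,1]^d$. The sum has conditional covariance $\Sigma_G+I/12$, and its differential entropy equals the entropy of $G$.

A vector with covariance $\Sigma$ has differential entropy at most $\frac12\ln\det(2\pi e\Sigma)$. Also, $\operatorname{tr}(\Sigma\Sigma')\ge d(\det\Sigma\det\Sigma')^{1/d}$ for positive semidefinite matrices. Apply both facts given $(Z,\tau)$, and then use Jensen's inequality with (13) and (14):

$$\mathbb E\operatorname{tr}\big(\Sigma_v(\Sigma_G+I/12)\big)\ge\frac d{(2\pi e)^2}\exp\Big(\frac2d\big[h(v\mid Z,\tau)+H(G\mid Z,\tau)\big]\Big)\ge c_1Kd\eta^2.$$

Here $c_1$ does not depend on $K$. Moreover, $\mathbb E\operatorname{tr}\Sigma_v\le d\eta^2/12$. Choosing $K\ge2/c_1$ makes the right side of (12) at least $d\eta^2$. Thus

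$$2\delta+Cn^{-1/3}\ge\frac{\eta^2}{2K}\ge cd^{-4}.$$

Since $d\le n^{1/13}$, the term $Cn^{-1/3}$ is negligible for large $n$. ∎

### 7.2 Proof of Theorem 3: upper bound

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [24]. For $m$ i.i.d. samples, the uniform error $E_m$ of the empirical distribution function satisfies $\mathbb P(E_m>x)\le2e^{-2mx^2}$. In particular, $\mathbb EE_m^4\le C/m^2$.

Fix an integer $D$ with $\log n\le D\le n^{1/13}$.

*Step 1: cells.* Take as knots the first $D$ samples and the points $j/D$, $0\le j\le D$. They delimit at most $2D$ open cells $I_j$, each of length at most $1/D$. Put $\pi_j=P(I_j)$.

The sum $\sum_j\pi_j^k$ is the probability that $k$ fresh samples fall in one cell. In that event they are consecutive in the ordering of all $D+k$ samples, with ties broken at random. By exchangeability,

$$\mathbb E\sum_j\pi_j^k\le(D+1)\Big/\binom{D+k}k\le k!\,D^{1-k}.\tag{15}$$

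*Step 2: an exact decomposition of SAA.* Let $\hat\rho$ be the SAA value of the remaining $n'=n-D$ samples. Form a binary tree by halving their index interval, as evenly as possible, until each piece has fewer than $2D$ samples. Every leaf has at least $D$ samples.

Consider an internal node with $m$ samples. Let its children have weights $\alpha,1-\alpha\in[1/3,2/3]$ and empirical survival functions $a(y),b(y)$. Put $s=\alpha a+(1-\alpha)b$, $e=a-b$, $z=(s,e)$ and

$$\Gamma(s,e)=g(s)-\alpha g\big(s+(1-\alpha)e\big)-(1-\alpha)g(s-\alpha e).$$

Telescoping over the tree gives

$$n'\hat\rho=\sum_{\text{leaves}}m\,\hat\rho_{\text{leaf}}+\sum_{\text{internal nodes}}m\sum_j\int_{I_j}\Gamma(z(y))\,dy.\tag{16}$$

*Step 3: the estimator.* Compute each leaf term exactly, by storing the samples of the current leaf. When an internal node begins, draw an independent uniform point $Y_j$ in each cell. For each child, count the samples above $Y_j$, and sum the lengths $|I_j\cap(0,\xi_i)|$. These numbers determine $z(Y_j)$ and the average $\bar z_j$ of $z$ over $I_j$. When the node ends, replace its integral over $I_j$ in (16) by

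$$|I_j|\Big[\Gamma(z(Y_j))-\nabla\Gamma(\bar z_j)\cdot\big(z(Y_j)-\bar z_j\big)\Big].\tag{17}$$

Let $T$ be the resulting total divided by $n'$. Given the data, the terms (17) are independent and unbiased. Therefore

$$\mathbb E(T-\rho_g(P))^2=\mathbb E(\hat\rho-\rho_g(P))^2+\mathbb E\operatorname{Var}(T\mid\text{data}).\tag{18}$$

By Taylor's formula, $\hat\rho-\rho_g(P)$ is the sample mean of $\varphi_P-\mathbb E_P\varphi_P$ plus $O(E_{n'}^2)$. So the first term on the right of (18) is at most $(\sigma^2(P)+Cn^{-1/2})/n$.

*Step 4: the added variance.* Since $g\in C^3$, we have $|\Gamma_{ss}|+|\Gamma_{se}|\le C|e|$ and $|\Gamma_{ee}|\le C$. Let $\hat\pi_j$ be the fraction of the node's samples that lie in $I_j$. It bounds the oscillation of $s$ on $I_j$. By Taylor's formula, the bracket in (17) differs from $\Gamma(\bar z_j)$ by at most

$$R_j=C\big(\|e\|_\infty\hat\pi_j^2+(\operatorname{osc}_{I_j}e)^2\big).$$

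Condition on the knots and put $\beta_j=\pi_j+1/D$. Since $m\ge D$, DKW and the binomial moment bounds give

$$\mathbb E\|e\|_\infty^4\le\frac C{m^2},\qquad\mathbb E\hat\pi_j^8\le C\beta_j^8,\qquad\mathbb E(\operatorname{osc}_{I_j}e)^4\le\frac{C\beta_j^2}{m^2}.$$

For the last bound, suppose a child of size $m'$ has $N$ samples in $I_j$. Its survival function minus $\bar F_P$ oscillates on $I_j$ by at most $(2NE_N+|N-m'\pi_j|)/m'$, where $E_N$ refers to the conditional law on the cell. Given $N$, apply DKW. Both $\mathbb EN^2$ and $\mathbb E(N-m'\pi_j)^4$ are at most $C(1+m\pi_j)^2$, which gives the bound.

By Cauchy–Schwarz, $\mathbb ER_j^2\le C(\beta_j^4/m+\beta_j^2/m^2)$. Average over the knots using (15). One node then contributes at most

$$\frac{Cm^2}{n^2D^2}\Big(\frac{D^{-3}}m+\frac{D^{-1}}{m^2}\Big)=\frac C{n^2}\big(mD^{-5}+D^{-3}\big)$$

to the last term of (18). There are at most $n/D$ internal nodes, and their sizes sum to at most $Cn\log n$. Hence the excess is at most

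$$C\big(n^{-1/2}+D^{-5}\log n+D^{-4}\big)\le CD^{-4}.$$

*Step 5: memory.* Round every sample up to a multiple of $1/(Dn^2)$ on arrival. By (2), this changes $\rho_g(P)$ and $\sigma^2(P)$ by $O(n^{-2})$. It now suffices to store the grid interval containing each $Y_j$. Keep the running total in (16) to precision $n^{-2}$, which changes $T$ by $O(n^{-2})$.

At any time we store the knots, one leaf, and $O(D)$ numbers for each of its $O(\log n)$ ancestors. Each number takes $O(\log n)$ bits, so the total is $O(D\log^2n)$ bits. Taking $D=\lfloor cS/\log^2n\rfloor$ proves the upper bound. ∎

### 7.3 Proof of Theorem 4

*(i)* For $2\le D\le n/2$, use the cells and rounding of Section 7.2. Store the number and the sum of the samples in each cell, and the number at each knot. This takes $O(D\log n)$ bits. Output the risk of the empirical law in which the samples of each cell are replaced by their mean.

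On $I_j$, the original and modified empirical survival functions have the same integral. They take values in a common interval of length $\hat\pi_j$, and these intervals have disjoint interiors. So the contribution of $I_j$ to $\rho_g$ changes by at most $|I_j|\hat\pi_j$ times the oscillation of $g'$ on the interior of that interval. These oscillations sum to at most $\Lambda$. The output is therefore within $\Lambda\max_j\hat\pi_j/D$ of the SAA value.

Taking $k=\lceil\ln D\rceil+1$ in (15) gives $\mathbb E\max_j\pi_j^2\le CD^{-2}\log^2D$. Moreover, $\hat\pi_j\le\pi_j+2E_{n'}$, and the SAA error is at most $\Lambda E_{n'}$. So the mean-squared error is at most $C\Lambda^2(1/n+D^{-4}\log^2D)$. Take $D$ of order $\min(S/\log n,n)$.

*(ii)* Let $g_0(s)=2s-s^2$. Fix an odd $C^2$ function $\chi$ supported in $[-1/2,1/2]$, with $|\chi''|\le1$ and $\chi(1/4)>0$. Choose disjoint intervals $J_k\subset[1/4,3/4]$ of length $1/(4k^2)$, for $k\ge1$.

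Put $d=2^k$. Split $J_k$ into $d$ intervals of length $h=1/(4k^2d)$, with centers $s_1>\dots>s_d$. For $w\in\{\pm1\}^d$, define

$$g_w(s)=g_0(s)+h^2\sum_iw_i\,\chi\big((s-s_i)/h\big).$$

This function is concave and equals $g_0$ outside $J_k$. It is thus a distortion with $g_w'\le2$.

For $z\in\{\pm1\}^d$, let $P_z$ have survival function $s_i+z_ih/4$ on $[(i-1)/d,i/d)$. With $\zeta=\chi(1/4)h^2$,

$$\rho_{g_w}(P_z)=\rho_{g_0}(P_z)+\zeta\,(w\cdot z)/d.$$

Greedy selection and Hoeffding's inequality give a set $\mathcal C_k\subset\{\pm1\}^d$ of size at least $e^{d/8}$ whose distinct elements have inner products at most $d/2$. For subsets $\mathcal W_k\subset\mathcal C_k$, chosen below, let $\rho$ be the supremum of $\rho_{g_0}$ and all $\rho_{g_w}$ with $w\in\bigcup_k\mathcal W_k$.

Distortions from other values of $k$ agree with $g_0$ on $J_k$. So, for $z\in\mathcal C_k$, the difference $\rho(P_z)-\rho_{g_0}(P_z)$ equals $\zeta$ if $z\in\mathcal W_k$, and is at most $\zeta/2$ otherwise.

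Suppose an estimator has mean-squared error at most $\zeta^2/256$ at all these $P_z$. Restrict it to the $d+1$ possible sample values. Clip its outputs to $[0,1]$ and round them to multiples of $\zeta/16$. Round its transition probabilities to multiples of $1/(8n2^S)$, keeping their sums equal to one. This changes the law of the final state by at most $1/8$ in total variation.

The rounded estimator has error less than $\zeta/4$ with probability at least $5/8$. It therefore determines $\mathcal W_k$: a point $z\in\mathcal C_k$ belongs to $\mathcal W_k$ exactly when the output exceeds $\rho_{g_0}(P_z)+3\zeta/4$ with probability above $1/2$ under $P_z$.

For given $n$ and $S$, the number of rounded estimators is at most

$$(8n2^S+1)^{n(d+1)4^S}\,(C/\zeta)^{2^S}.$$

Summing over all $n$ and $S$ with $\log_2n\le S\le d/32$ gives at most $\exp(Cd\,2^{d/8})$. For large $k$, this is smaller than $2^{|\mathcal C_k|}$. For each such $k$, choose a set $\mathcal W_k$ that none of these estimators determines. Let the other $\mathcal W_k$ be empty.

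Given $S$, take the smallest such $k$ with $2^k\ge32S$. Every $(1,S)$-estimator then has mean-squared error above $\zeta^2/256\ge cS^{-4}(\log S)^{-8}$ at some $P_z$. ∎

## 8 Concluding Remarks and Future Work

Among smooth functionals, those that a bounded number of words can estimate with the guarantee (1) are, generically, exactly the solutions of finite systems of moment equations. The root-finding structure used for UBSR in [20] is thus necessary. Outside this class, a memory of $S$ bits costs about $S^{-4}/n$ in mean-squared error for smooth spectral risk, and about $S^{-4}$ for the hardest coherent risk measures with bounded spectra.

Three questions remain open. First, Theorem 2 is local and assumes constant rank, and we have not treated points where the rank drops. Second, the best constant in Theorem 1 and the exact logarithmic factors in Theorems 3 and 4 are unknown. Third, the risk measure in Theorem 4(ii) is obtained by counting, and we do not have an explicit example.
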